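# The Price of Preference-Informed Fairness

Claude

*Autonomous unpublished manuscript*

## Abstract

Preference-informed individual fairness (PIIF), due to Kim, Korolova, Rothblum and Yona [ITCS 2020], relaxes individual fairness (IF) by permitting deviations that individuals prefer. We ask what PIIF costs a decision-maker whose interests may be opposed to those preferences. Under IF, an advertising platform with $k$ campaigns can lose all but an $O(1/k)$ fraction of its revenue. We determine the worst case under PIIF exactly. Suppose that campaigns have budgets, individually fair targeting and flat prices, and that an unfair policy sells $N(z)$ impressions at price at least $z$, each acceptable to its viewer. Then for all metrics and all preferences over the ads, some PIIF policy earns
$$\Phi(N)=\max\Big\{\int_E N(z)\,dz\;:\;\int_E \frac{dz}{z}\le 1\Big\}.$$
This bound does not depend on $k$, and it is tight for every distribution of prices.

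With a single metric, nothing has to be discarded. Every assignment of outcomes can be made PIIF by randomly permuting the outcomes among individuals at distance at most $2$. The constant $2$ is optimal, whereas IF can require distance $\Omega(\log n)$ among $n$ individuals. We also give a truthful ad auction that is PIIF in total variation and has the optimal constant welfare ratio, and online algorithms that are exactly PIIF in every round without knowing preferences in advance.

## 1 Introduction

A fairness requirement is unlikely to be adopted if it destroys the value of the system it governs. For individual fairness [DHP+12], which asks that similar individuals receive similar distributions over outcomes, this danger is real. Dwork and Ilvento [DI19] showed that advertisers who each target fairly can produce an unfair delivery when they compete for one slot. Their remedy retains a $1/k$ fraction of the value of $k$ campaigns. Kim, Korolova, Rothblum and Yona [KKRY20] proved that no IF policy can guarantee more.

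The same authors proposed PIIF. Under this notion, individual $i$ may be treated differently from a similar individual $j$, as long as she likes her allocation at least as much as some allocation close to $j$'s. They showed that the best PIIF policy can be computed efficiently, and that it loses nothing when the objective is the individuals' own welfare and supply is unlimited.

**The cost to the decision-maker.** These results do not say how good the best PIIF policy is for a platform that cares about revenue. Yet [KKRY20] name the fear of lost revenue as one of the obstacles to fair ad delivery.

Consider a job board with $k$ employers, each paying for one impression. Each employer targets a specialist of its own, together with one generalist who is qualified for every job. This is the "jack of all trades" example of [CIJ20]. IF requires each specialist to see her ad exactly as often as the generalist does. The generalist has one slot, so at most two impressions are sold. Under PIIF the board can let the generalist pick her favorite ad, which frees the other employers to reach their specialists.

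Here the generalist's choice is harmless. In general it need not be. Users may all prefer the cheapest ads, or crowd onto a campaign with a small budget. One might expect that against such preferences PIIF is as costly as IF. We show that it is not.

### 1.1 This Work: Fair Offers

All of our constructions follow one principle:

> *Make similar offers to similar individuals, let them choose, and offer only what the decision-maker can afford to have chosen.*

IF asks the decision-maker to select one good allocation for each individual in a Lipschitz way. For PIIF it suffices that a *set* of good allocations vary in a Lipschitz way, because the individual performs the selection. The cost of the first task grows with the number of outcomes, and the cost of the second does not. We handle limited supply with internal prices, and we design offers that work for every price vector at once.

### 1.2 Our Contributions

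Our main result, Theorem 6, concerns the multiple-task advertising setting with budgets. It shows that $\Phi(N)$ is the exact worst-case revenue of PIIF for every distribution of prices. The guaranteed fraction of revenue is $1-1/e$ for equal prices, and it decays only logarithmically with their dispersion. No assumption is made on how qualifications for different ads are correlated, or on how users rank the ads. The guarantee extends, up to a constant factor, to bids that vary fairly across users.

Theorem 10 concerns the single-task setting. Any assignment, however discriminatory, can be made PIIF by a random permutation that moves each outcome a distance of at most $2$. All capacities are preserved with certainty, and an $L$-Lipschitz objective changes by at most $2L$ per person.

Chawla and Jagadeesan [CJ22] gave ad auctions with a constant welfare ratio under a per-ad fairness constraint. They identified the stronger total-variation constraint as a challenge. Theorem 13 shows that a constant ratio is impossible there under IF, and gives a truthful auction with the optimal constant under PIIF.

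Finally, [KKRY20] ask for an online model in which preferences are discovered during allocation, and they anticipate a conflict between exploration and fairness. Theorem 14 shows that if users can rank what they are offered, our two main guarantees hold online, up to lower-order terms, with no exploration.

| Worst case | IF | PIIF |
|---|---|---|
| Revenue, multiple tasks | at most twice the highest price | $\Phi(N)$, tight |
| Distance that outcomes must move, single task | $\Omega(\log n)$ | $2$, tight |
| Auction welfare ratio, fairness parameter $\ell$ | tends to $0$ as $k$ grows | $\ell/(\ell+1)$, tight |

**Organization.** Section 2 shows that choice from fair offers is PIIF. Sections 3 and 4 treat the multiple-task and single-task settings, and Section 5 gives the online algorithms. Section 6 discusses related work and our assumptions.

## 2 From Fair Offers to PIIF

**Preliminaries.** Let $\mathcal X$ be a finite set of individuals and $\mathcal C$ a finite set of outcomes. A policy is a map $\pi:\mathcal X\to\Delta(\mathcal C)$. Metrics may vanish on distinct individuals. We write $x_+=\max(x,0)$, and $D_{\rm tv}$ for total variation distance.

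Each individual has a utility function $u_i:\mathcal C\to\mathbb R$. An allocation $p$ *dominates* $p'$ for $i$ if $\Pr_{c\sim p}[u_i(c)\ge x]\ge\Pr_{c\sim p'}[u_i(c)\ge x]$ for all $x$. As in the optimization results of [KKRY20], the preference $\succeq_i$ is either domination or comparison of expected utilities. Domination implies a weakly higher expected utility.

**Definition 1** ([KKRY20]). A policy $\pi$ is *PIIF* for a metric $d$ if for all $i,j$ there is $p\in\Delta(\mathcal C)$ with
$$D_{\rm tv}(p,\pi(j))\le d(i,j)\qquad\text{and}\qquad \pi(i)\succeq_i p .$$
In the *multiple-task* setting, $\mathcal C=[k]\cup\{\bot\}$ consists of $k$ ads and the empty slot $\bot$. Each ad has its own metric $d_c$, and the first condition becomes $|p_c-\pi(j)_c|\le d_c(i,j)$ for all $c\in[k]$. In both settings, $\pi$ is *IF* if one can always take $p=\pi(i)$.

**Fact 2** ([KKRY20, Sections 4 and 5]). In both settings the PIIF policies form a polytope, described by polynomially many linear inequalities in $\pi$ and auxiliary variables. In particular, mixtures of PIIF policies are PIIF.

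We use two kinds of offers. The first is for multiple tasks. Call an ad $c$ *acceptable* to $i$ if $u_i(c)\ge u_i(\bot)$. Given caps $g_c:\mathcal X\to[0,1]$, user $i$ *chooses under $g$* as follows. She goes through her acceptable ads from best to worst. She takes as much probability of each ad $c$ as she can, up to $g_c(i)$, until her total is $1$. Any remainder goes to $\bot$.

**Lemma 3.** *If $|g_c(i)-g_c(j)|\le d_c(i,j)$ for all $c,i,j$, then choice under $g$ is multiple-task PIIF.*

*Proof.* The chosen allocation $\pi(i)$ dominates every allocation that obeys $i$'s caps. Indeed, for $x\le u_i(\bot)$ it gives utility at least $x$ with probability $1$. For larger $x$ it does so with probability $\min\{1,\sum_{c:u_i(c)\ge x}g_c(i)\}$, which is the most that the caps allow.

Given $j$, set $p_c=\min\{\pi(j)_c,g_c(i)\}$ and put the remaining mass on $\bot$. Then $\pi(i)$ dominates $p$, and $0\le \pi(j)_c-p_c\le (g_c(j)-g_c(i))_+\le d_c(i,j)$. ∎

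The second kind is for a single task. An individual draws a lottery number $\theta$ uniformly from $[0,1]$ and takes her favorite outcome in a nonempty set $O(i,\theta)\subseteq\mathcal C$. These sets are piecewise constant in $\theta$, and ties are broken in a fixed order.

**Lemma 4.** *Suppose that $O(j,\theta)\subseteq O(i,\theta+d(i,j))$ whenever $\theta+d(i,j)\le1$. Then the resulting policy is PIIF.*

*Proof.* Let $\delta=d(i,j)$. If $\delta\ge1$, take $p=\pi(i)$. Otherwise, let $c_i(\theta)$ and $c_j(\theta)$ be the two individuals' choices. Define $c'(\theta)=c_i(\theta)$ for $\theta<\delta$ and $c'(\theta)=c_j(\theta-\delta)$ for $\theta\ge\delta$, and let $p$ be the law of $c'(\theta)$.

The distributions $p$ and $\pi(j)$ share a part of mass $1-\delta$, so $D_{\rm tv}(p,\pi(j))\le\delta$. Since $c'(\theta)\in O(i,\theta)$, we have $u_i(c_i(\theta))\ge u_i(c'(\theta))$ for every $\theta$. Hence $\pi(i)$ dominates $p$. ∎

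## 3 Revenue under Multiple-Task PIIF

In a *market*, each campaign $c\in[k]$ has a metric $d_c$ and submits three things:

- a targeting classifier $q_c:\mathcal X\to[0,1]$ that is fair in isolation, meaning $|q_c(i)-q_c(j)|\le d_c(i,j)$;
- a bid $v_c(i)\ge0$, which it pays when its ad is shown to $i$;
- a budget $B_c\ge0$.

Under a policy $\pi$, campaign $c$ spends $S_c(\pi)=\sum_i v_c(i)\pi(i)_c$, and the revenue is $\mathrm{Rev}(\pi)=\sum_cS_c(\pi)$. A policy is *feasible* if it shows users only acceptable ads, satisfies $\pi(i)_c\le q_c(i)$, and has $S_c(\pi)\le B_c$. The first condition is void when every ad is an opportunity that is no worse than nothing.

**Definition 5.** Bids are *$\gamma$-fair* if $\gamma=\rho\kappa$ for some $\rho,\kappa\in(0,1]$ such that $v_c(i)\ge\kappa\, v_c(j)$ whenever $d_c(i,j)<\rho$.

Flat prices, $v_c\equiv w_c$, are $1$-fair for all metrics. Bids with $v_c(i)\le e^{Ld_c(i,j)}v_c(j)$ for some $L\ge1$ are $\frac1{eL}$-fair.

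We compare against an arbitrary feasible policy $\pi_0$, for instance the unfair optimum. Its *price curve* counts the impressions that it sells at each price or above:
$$N(z)=\sum_{i\in\mathcal X}\sum_{c\in[k]}\pi_0(i)_c\,\mathbf 1[v_c(i)\ge z]\qquad(z>0).$$
Thus $\mathrm{Rev}(\pi_0)=\int_0^\infty N(z)\,dz$. Let $\mathcal H$ be the set of measurable functions $h:(0,\infty)\to[0,1]$ with $\int_0^\infty h(z)\,\frac{dz}{z}\le1$, and define
$$\Phi(N)=\sup_{h\in\mathcal H}\int_0^\infty h(z)N(z)\,dz .$$
Lemma 8 below shows that an indicator function attains the supremum. In words, $\Phi(N)$ is the largest area under the price curve over a set of prices of logarithmic length one.

**Theorem 6.**

1. *Consider any market with $\gamma$-fair bids, any preferences, and any feasible policy with price curve $N$. Some feasible PIIF policy has revenue at least $\gamma\,\Phi(N)$, and one can be found in polynomial time.*

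*Conversely, fix any prices $w_1\ge\dots\ge w_k>0$ and let $N_w(z)=|\{c:w_c\ge z\}|$. There are markets with flat prices, in which every ad is acceptable, with the following properties.*

2. *For every $\varepsilon>0$, there is a market in which the price curve $N$ of an optimal feasible policy is a multiple of $N_w$, and every feasible PIIF policy earns at most $(1+\varepsilon)\Phi(N)$. This holds for either kind of preference.*
3. *There is a market in which an optimal feasible policy has price curve $N_w$, and every feasible IF policy earns at most $2w_1$.*

### 3.1 Achieving the bound

**Intuition.** Suppose first that prices are flat and budgets do not bind. If the platform offers only the ads priced at $z$ or more, it earns at least $zN(z)$ whatever the users choose. Now draw $z$ at random with density $h(z)/z$. An impression of price $v$ then secures $\int_0^v h$. The condition $h\le1$ makes this amount $1$-Lipschitz in $v$. So if a campaign's bids are discounted to protect its budget, the guarantee falls by no more than the discount, which is exactly what duality charges for the budget.

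Fix discounts $\lambda\in\mathbb R_{\ge0}^k$ and a function $h\in\mathcal H$. Write $y_c(i)=(1-\lambda_c)v_c(i)$ for the discounted bid.

**The reserve rule $R(\lambda,h)$.**

1. Draw a reserve $z$ with density $h(z)/z$. With the remaining probability, show $\bot$.
2. Let $A_c=\{j:y_c(j)\ge z\}$, and set
$$g_c(i)=\min\Big\{q_c(i),\ \max_{j\in A_c}\big(\rho-d_c(i,j)\big)_+\Big\},$$
with $g_c\equiv0$ if $A_c$ is empty.
3. Let the user choose under $g$.

**Lemma 7.** *For all preferences, the policy $\pi$ produced by $R(\lambda,h)$ is PIIF, obeys the classifiers, and shows only acceptable ads. Moreover, let $p$ be any allocation for user $i$ that obeys the classifiers and shows only acceptable ads, and put $N_{i,p}(z)=\sum_cp_c\mathbf 1[v_c(i)\ge z]$. Then*
$$\sum_c(1-\lambda_c)v_c(i)\pi(i)_c\ \ge\ \gamma\int_0^\infty hN_{i,p}\,dz-\sum_c\lambda_cv_c(i)p_c.\tag{1}$$

*Proof.* Maxima and minima of $1$-Lipschitz functions are $1$-Lipschitz, so Lemma 3 applies for each $z$. Only finitely many systems of caps occur, and their mixture is PIIF by Fact 2. The classifier and acceptability constraints hold by construction.

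Now fix $z$. If $g_c(i)>0$, then some $j\in A_c$ has $d_c(i,j)<\rho$. In that case $\lambda_c<1$ and $y_c(i)\ge\kappa y_c(j)\ge\kappa z$. So every ad that $i$ can choose has discounted bid at least $\kappa z$.

If $y_c(i)\ge z$, then $i\in A_c$ and $g_c(i)=\min\{q_c(i),\rho\}\ge\rho p_c$. Hence $i$ sees an ad with probability
$$\min\Big\{1,\sum_{c\text{ acceptable}}g_c(i)\Big\}\ \ge\ \rho\sum_cp_c\mathbf 1[y_c(i)\ge z].$$

Multiply these two bounds and integrate against $h(z)/z$. The left side of (1) is then at least $\gamma\sum_cp_c\int_0^{y_c(i)_+}h$. Since $h\le1$ and $0\le v_c(i)-y_c(i)_+\le\lambda_cv_c(i)$,
$$\int_0^{y_c(i)_+}h\ \ge\ \int_0^{v_c(i)}h-\lambda_cv_c(i).$$
Inequality (1) follows because $\gamma\le1$. ∎

*Proof of Theorem 6, part 1.* Let $P$ be the polytope of PIIF policies that obey the classifiers and show only acceptable ads. Maximizing revenue over $P$ subject to the budgets is a linear program of polynomial size. It is feasible, since the platform can always show $\bot$. By duality, its value is
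$$\min_{\lambda\ge0}\ \max_{\pi\in P}\ \Big[\sum_c(1-\lambda_c)S_c(\pi)+\sum_c\lambda_cB_c\Big].$$
For any $\lambda\ge0$ and $h\in\mathcal H$, take $\pi$ from $R(\lambda,h)$ and sum (1) over all users with $p=\pi_0(i)$. The bracket is at least
$$\gamma\int hN\,dz+\sum_c\lambda_c\big(B_c-S_c(\pi_0)\big)\ \ge\ \gamma\int hN\,dz.$$
Taking the supremum over $h$ completes the proof. ∎

### 3.2 The bound is tight for every price distribution

**Lemma 8.** *For every nonzero price curve $N$, there is $\mu>0$ with*
$$\Phi(N)=\mu+\int_0^\infty\big(N(z)-\mu/z\big)_+dz.$$
*The supremum defining $\Phi(N)$ is attained by the indicator of $E_\mu=\{z:zN(z)>\mu\}$.*

*Proof.* The curve $N$ is a step function with finitely many steps and bounded support, and it is positive near $0$. For $\mu>0$, the equation $zN(z)=\mu$ has finitely many solutions. So $\int_{E_\mu}dz/z$ is continuous in $\mu$. It tends to infinity as $\mu\to0$ and vanishes for large $\mu$. Choose $\mu$ to make it equal to $1$. For every $h\in\mathcal H$,
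$$\int hN\,dz=\mu\int\frac hz\,dz+\int h\cdot\Big(N-\frac\mu z\Big)dz\ \le\ \mu+\int\Big(N-\frac\mu z\Big)_+dz,$$
with equality for the indicator of $E_\mu$. ∎

**Intuition.** We nest the audiences so that cheaper ads target more people, and we let everyone prefer cheaper ads. PIIF then forces each ad to be spread over its whole audience, including the users whom the expensive ads need. With expected utilities, the platform might evade this by compensating a user with a tiny chance of an ad she loves. We prevent that by including users with many different rates of exchange between ads.

*Proof of Theorem 6, part 2.* Repeating every price the same number of times scales both $N_w$ and $\Phi(N_w)$. So we may assume that $w_1\le\frac\varepsilon2\Phi(N_w)$, with $k$ still denoting the length of the list. Let $\mu$ be given by Lemma 8 for $N_w$, and let $M$ be a large integer.

The users are the pairs $(s,b)\in[k]\times[M]^k$. Campaign $c$ has classifier $q_c(s,b)=\mathbf 1[s\le c]$, metric $d_c(i,j)=|q_c(i)-q_c(j)|$, price $w_c$ and budget $M^kw_c$. User $(s,b)$ has utility $M^{cM+b_c}$ for ad $c$ and utility $0$ for $\bot$. Showing ad $s$ to each user $(s,b)$ exhausts all budgets. This policy is therefore optimal, and its price curve is $N=M^kN_w$.

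Let $\pi$ be feasible and PIIF. We use only the expected-utility inequalities, which hold under either kind of preference. Fix $s\le c$ and $b$ with $b_c<M$, and let $b'$ be $b$ with $b_c$ increased by one. Compare the users $i=(s,b)$ and $j=(1,b')$, and put $U=u_i(c)$. Then:

- the two users are at distance $0$ for every ad $c'\ge c$;
- their utilities agree except at $c$, where $u_j(c)=MU$;
- both value $\bot$ and every ad $c'<c$ between $0$ and $U$.

Let $\xi=\pi(j)_c-\pi(i)_c$ and $G=\sum_{c'>c}u_i(c')(\pi(j)_{c'}-\pi(i)_{c'})$. The alternative allocation in Definition 1 must agree with the other user's allocation on all ads $c'\ge c$. So the conditions for $j$ against $i$, and for $i$ against $j$, give
$$MU\xi+G\ge-U\qquad\text{and}\qquad-U\xi-G\ge-U.$$
Adding them yields $\pi(i)_c\le\pi(j)_c+\frac2{M-1}$.

Let $\alpha_c$ be the average of $\pi(1,b)_c$ over $b$, so that $\sum_c\alpha_c\le1$. The map $b\mapsto b'$ is injective, and a $1/M$ fraction of the vectors $b$ have $b_c=M$. Hence for each $s\le c$, the average of $\pi(s,b)_c$ over $b$ is at most $\alpha_c+\frac3{M-1}$. For $s>c$ it is zero. Writing $\beta_c=M^{-k}\sum_i\pi(i)_c$, we obtain
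$$\sum_c\frac{\beta_c}c\le1+\frac{3k}{M-1}.$$
The budgets give $\beta_c\le1$. Therefore
$$M^{-k}\,\mathrm{Rev}(\pi)=\sum_cw_c\beta_c\ \le\ \mu\Big(1+\frac{3k}{M-1}\Big)+\sum_c\Big(w_c-\frac\mu c\Big)_+ .$$
The term $(w_c-\mu/c)_+$ is the length of the set of $z$ with $\mu/z<c\le N_w(z)$. So
$$\sum_c\Big(w_c-\frac\mu c\Big)_+\le\int_0^{w_1}\Big[\Big(N_w(z)-\frac\mu z\Big)_++1\Big]dz=\Phi(N_w)-\mu+w_1 .$$
For large $M$, this gives $\mathrm{Rev}(\pi)\le(1+\varepsilon)M^k\Phi(N_w)=(1+\varepsilon)\Phi(N)$. ∎

*Proof of Theorem 6, part 3.* We use the job board from the introduction. The users are $0,1,\dots,k$. Campaign $c$ has price and budget $w_c$, its classifier $q_c$ is the indicator of $\{0,c\}$, and $d_c(i,j)=|q_c(i)-q_c(j)|$. Showing ad $c$ to user $c$ exhausts all budgets. IF forces $\pi(c)_c=\pi(0)_c$, so $\mathrm{Rev}(\pi)=2\sum_cw_c\pi(0)_c\le2w_1$. ∎

### 3.3 How much revenue is retained

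**Corollary 9.** *Suppose $\mathrm{Rev}(\pi_0)>0$, and let $W$ be the price of a random impression sold by $\pi_0$. Then*
$$\frac{\Phi(N)}{\mathrm{Rev}(\pi_0)}\ \ge\ \max\left\{\frac{1-1/e}{1+\ln(\max W/\mathbb E W)},\ \ \frac1{2\ln\big(4\,\mathbb E[W^2]/(\mathbb EW)^2\big)}\right\}.$$
*If $W$ is constant, the ratio equals $1-1/e$.*

*Proof.* The ratio is unchanged by scaling prices or volumes, so assume that $N(z)=\Pr[W\ge z]$ and $\mathbb EW=1$. If $\ln(b/a)\ge1$, we may take $h=1/\ln(b/a)$ on $[a,b]$ and $h=0$ elsewhere. This gives
$$\Phi(N)\ge\frac{1-a-\mathbb E(W-b)_+}{\ln(b/a)}.$$
For the first bound, use $a=1/e$ and $b=\max W$. For the second, use $a=1/4$ and $b=\mathbb E[W^2]$, together with $(W-b)_+\le W^2/(4b)$. If $W\equiv1$, Lemma 8 holds with $\mu=1/e$ and $E_\mu=(1/e,1]$. ∎

The logarithm is necessary. The prices $1,\frac12,\dots,\frac1k$ have $zN_w(z)\le1$, so $\Phi(N_w)\le1$, while their sum exceeds $\ln k$.

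## 4 The Single-Task Setting

### 4.1 Every assignment is within distance 2 of a fair one

Let $\omega:\mathcal X\to\mathcal C$ be any assignment, such as the output of an existing system. A *reshuffling* of $\omega$ draws a random permutation $\sigma$ of $\mathcal X$ and gives $i$ the outcome $\omega(\sigma(i))$. It has *radius $R$* if $d(i,\sigma(i))\le R$ for all $i$, with probability one.

Distances here are not truncated at $1$, although only $\min\{d,1\}$ matters for fairness. A metric with values in $[0,1]$ should be replaced by its shortest-path metric over the pairs with $d<1$, with infinite distances allowed. This leaves the fairness constraints unchanged.

**Theorem 10.**

1. *For every metric, assignment and profile of preferences, there is a PIIF reshuffling of radius $2$. It can be found in polynomial time.*
2. *No radius $R<2$ suffices in general.*
3. *For every $n=2^m$, there is an instance with $n$ individuals in which every IF reshuffling has $\frac1n\sum_i\mathbb E\,d(i,\sigma(i))\ge\frac18\log_2n$.*

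A reshuffling hands out exactly the same outcomes as $\omega$, so it respects every capacity that $\omega$ respects. Suppose that the decision-maker's value $f(i,c)$ satisfies $|f(i,c)-f(j,c)|\le L\,d(i,j)$. Then part 1 costs at most $2L$ per person, whatever the geometry of the metric. Part 3, with $f=-Ld$, shows that IF can cost $\Omega(L\log n)$ per person.

**Intuition.** Put a price on each individual's current outcome. Demand can be made to equal supply if, at every price vector, there are fair offers under which nobody takes something more expensive than her own outcome. Her own price cannot serve as her spending limit, since similar individuals may have very different prices. We use instead the lowest price in a ball around her. As her lottery number grows, this ball *shrinks*, which raises her limit, while the ball from which she may choose *grows*.

For prices $\lambda\in\mathbb R^{\mathcal X}$, define
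$$b(i,\theta)=\min\{\lambda_a:d(i,a)\le1-\theta\},\qquad J(i,\theta)=\{a:d(i,a)\le1+\theta,\ \lambda_a\le b(i,\theta)\}.$$

**Lemma 11.** *For every $\lambda$, the offers $O(i,\theta)=\omega(J(i,\theta))$ satisfy the hypothesis of Lemma 4. Every $a\in J(i,\theta)$ has $d(i,a)\le2$ and $\lambda_a\le\lambda_i$.*

*Proof.* The ball defining $b(i,\theta)$ contains $i$, so $b(i,\theta)\le\lambda_i$. This gives the second claim. A cheapest point of that ball lies in $J(i,\theta)$, so the offers are nonempty.

Let $\delta=d(i,j)$ with $\theta+\delta\le1$. The ball of radius $1-\theta-\delta$ around $i$ lies inside the ball of radius $1-\theta$ around $j$. Hence $b(i,\theta+\delta)\ge b(j,\theta)$. The ball of radius $1+\theta$ around $j$ lies inside the ball of radius $1+\theta+\delta$ around $i$. Together these give $J(j,\theta)\subseteq J(i,\theta+\delta)$. ∎

The bounds for IF come from a bit-flipping argument in the style of Assouad's lemma.

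**Lemma 12.** *Let $\mathcal X=\mathcal C=\{0,1\}^m$, and suppose that $D_{\rm tv}(\pi(i),\pi(j))\le\delta$ whenever $i$ and $j$ differ in one bit. Draw $i$ uniformly and $c\sim\pi(i)$, and let $H$ be their Hamming distance. Then for every $a\ge0$,*
$$\mathbb E\big[e^{-aH}\big(m-(1+e^a)H\big)\big]\le\delta m.$$

*Proof.* Let $\varphi_r(i,c)$ be $e^{-aH}$ if $i_r=c_r$, and $-e^{-a(H-1)}$ otherwise. Then $|\varphi_r|\le1$, and flipping bit $r$ of $i$ negates $\varphi_r$. Pairing each $i$ with its flip $i'$ gives
$$\mathbb E\varphi_r=\tfrac12\,\mathbb E_i\sum_c\big(\pi(i)_c-\pi(i')_c\big)\varphi_r(i,c)\le\delta.$$
Summing over $r$ proves the claim. ∎

*Proof of Theorem 10.* For part 1, consider row-stochastic matrices $Q$ indexed by $\mathcal X\times\mathcal X$, with $Q_{ia}=0$ whenever $d(i,a)>2$. Let $P$ be the set of those for which giving $i$ the outcome $\omega(a)$ with probability $Q_{ia}$ is PIIF. By Fact 2, $P$ is a polytope.

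Suppose that $P$ contains no doubly stochastic matrix. Then we can strictly separate the all-ones vector from the set of column-sum vectors of $P$. That is, some $\lambda$ satisfies
$$\sum_{i,a}Q_{ia}\lambda_a>\sum_i\lambda_i\qquad\text{for all }Q\in P.$$
For this $\lambda$, let each $i$ draw $\theta$ and pick an $a\in J(i,\theta)$ whose outcome is her favorite in $O(i,\theta)$. By Lemmas 4 and 11, the resulting matrix lies in $P$ and satisfies $\sum_aQ_{ia}\lambda_a\le\lambda_i$ for every $i$. This is a contradiction.

So $P$ contains a doubly stochastic matrix, and linear programming finds one. Its Birkhoff–von Neumann decomposition is a distribution over permutations that use only pairs at distance at most $2$.

For part 2, choose $r\in(R/2,1)$ and $k>2/(1-r)$. Take a star with center $0$ and leaves $1,\dots,k$. Each leaf is at distance $r$ from the center and $2r$ from the other leaves. Let $\omega(a)=a$, and let leaf $a$ have utility $0$ for outcome $a$ and utility $1$ for every other outcome.

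In a reshuffling of radius $R$, a leaf receives its own outcome or that of the center. So $\sum_{a\ge1}\pi(a)_a\ge k-1$. PIIF for leaf $a$ against the center requires $\pi(a)_a\le\pi(0)_a+r$. Summing over the leaves gives $k-1\le1+kr$, contrary to the choice of $k$.

For part 3, take $\mathcal X=\mathcal C=\{0,1\}^m$ and $\omega(i)=i$, and let $d$ be half the Hamming distance. Lemma 12 with $a=0$ and $\delta=\frac12$ gives $\mathbb EH\ge m/4$. ∎

### 4.2 A truthful auction that is fair in total variation

In the model of [CJ22], a user is described by a vector of bids $v\in(0,\infty)^k$, and one of the $k$ ads is shown. For a parameter $\ell>0$, the distance between users is
$$d(v,v')=1-\Lambda^{-2\ell},\qquad\text{where }\Lambda=\max_c\max\{v_c/v'_c,\ v'_c/v_c\}.$$
The *welfare ratio* of a rule is the infimum, over users, of the expected bid of the displayed ad divided by $\max_cv_c$. We also give each user a preference, on which the rule may depend.

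**Theorem 13.** *Draw $\theta$ uniformly from $[0,1]$, and let the user pick her favorite ad among those with $v_c\ge(1-\theta)^{1/\ell}\max_{c'}v_{c'}$.*

1. *This rule is PIIF, is truthful for advertisers under suitable payments, and has welfare ratio at least $\ell/(\ell+1)$.*
2. *With domination preferences, no PIIF rule guarantees a larger constant for all $k$.*
3. *For $k=2^m$, every IF rule has welfare ratio at most $(2\ell+2)/\sqrt m$.*

*Proof.* For part 1, suppose that $c$ is offered at $(v',\theta)$, and let $\delta=d(v,v')$. Then
$$(v_c/\max v)^\ell\ge\Lambda^{-2\ell}(v'_c/\max v')^\ell\ge(1-\delta)(1-\theta)\ge1-\theta-\delta.$$
So Lemma 4 applies to every pair of users. The welfare ratio is at least $\int_0^1(1-\theta)^{1/\ell}d\theta=\ell/(\ell+1)$. For fixed $\theta$, raising $v_c$ never removes $c$ from the offer and never adds another ad. The rule is therefore monotone, and critical-bid payments make it truthful [Mye81].

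For part 2, fix large integers $m$ and $M$. Draw a uniformly random chain $S_0\subset\dots\subset S_{m-1}=[k]$ with $|S_r|=M^r$, and set $S_{-1}=\emptyset$. Put $b_r=(1-r/m)^{1/\ell}$. Consider a user with bids $v_c=b_r$ on $S_r\setminus S_{r-1}$ and utilities $1-v_c$.

For $1\le r<m$, compare her with a user who has bids $v'_c=\min\{v_c,b_r\}/\sqrt{b_r}$ and some fixed preference. Here $\Lambda=b_r^{-1/2}$, so $d(v,v')=r/m$. The set $S_{r-1}$ consists of the first user's least preferred ads, so PIIF gives
$$\pi(v)(S_{r-1})\le\pi(v')(S_{r-1})+r/m.$$
The vector $v'$ is determined by $S_r,\dots,S_{m-1}$. Given these sets, $S_{r-1}$ is a uniformly random $1/M$ fraction of $S_r$. So the right side has expectation at most $1/M+r/m$. Averaged over the chain, the expected displayed bid for the first user is thus at most
$$b_{m-1}+\sum_{r=1}^{m-1}(b_{r-1}-b_r)\Big(\frac rm+\frac1M\Big)\ \le\ \frac1m\sum_{r=0}^{m-1}b_r+\frac1M.$$
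Her highest bid is $1$, and this bound tends to $\ell/(\ell+1)$ as $m,M\to\infty$.

For part 3, index users and ads by $\{0,1\}^m$. Let the bids be $e^{-aH}$, where $H$ is the Hamming distance and $a=m^{-1/2}$. Every user's highest bid is $1$, and neighbors are at distance at most $2\ell a$. Since $He^{-aH}\le1/(ea)$, Lemma 12 gives
$$\mathbb E\,e^{-aH}\le2\ell a+\frac{1+e^a}{eam}\le\frac{2\ell+2}{\sqrt m}.\qquad∎$$

## 5 Online Allocation with Unknown Preferences

The offers in Lemmas 7 and 11 do not depend on preferences. Only the prices have to be tuned, and this can be done while serving users.

In each round $t$, the platform commits to an offer rule for all of $\mathcal X$. An adversary then selects a user $i_t$ and her preferences. She ranks the outcomes and receives her choice from the offer. Ranking truthfully is optimal for her in that round. We call a round *PIIF* if its rule induces a PIIF policy on $\mathcal X$ for every profile of preferences.

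The platform competes with an incumbent system whose decisions it observes. In the single-task setting, the incumbent is a known assignment $\omega$. In the multiple-task setting, the platform knows the metrics, classifiers and bids. The incumbent names an allocation $p^t$ for $i_t$ that obeys the classifiers and shows only acceptable ads, and its spending plays the role of the budgets. Spending in a round is measured in expectation over that round's lottery.

**Theorem 14.** *There are online algorithms that are PIIF in every round and have the following guarantees for every sequence of users and preferences.*

1. *(Multiple tasks.) Suppose that bids are $\gamma$-fair and lie in $[0,1]$, and that there are $T\ge k$ rounds. No campaign's cumulative spending ever exceeds its spending under the incumbent by more than $\sqrt{T/k}+1$. After all such excess is refunded, the revenue is at least $\gamma\Phi(N)-4\sqrt{kT}$, where $N$ is the incumbent's price curve over the $T$ rounds.*
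2. *(Single task.) Each user $i$ receives $\omega(a)$ for some $a$ with $d(i,a)\le2$. At all times, the number of copies of each outcome handed out differs from the incumbent's by less than $|\mathcal C|$.*

*Proof.* For part 1, use the rule $R(\lambda^t,h^t)$ in round $t$, starting from $\lambda^1=0$ and $h^1=0$. Every round is PIIF by Lemma 7. Let $x^t,s^t\in[0,1]^k$ be the spending vectors of the platform and the incumbent in round $t$. Let $N_t=N_{i_t,p^t}$, so that $N=\sum_tN_t$. With $\eta=\sqrt{k/T}$, update
$$\lambda^{t+1}=\big(\lambda^t+\eta(x^t-s^t)\big)_+,\qquad h^{t+1}=\mathrm{Proj}\big(h^t+N_t/\sqrt T\big).$$
The projection is taken in $L^2(0,1]$, onto the closed convex set of members of $\mathcal H$ supported on $(0,1]$. Inequality (1) reads
$$\sum_cx^t_c\ \ge\ \gamma\langle h^t,N_t\rangle+\lambda^t\cdot(x^t-s^t).\tag{2}$$

Let $h$ attain $\Phi(N)$. We may take $h$ to be supported on $(0,1]$, so $\|h\|\le1$. Since $\|N_t\|\le1$,
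$$\|h^{t+1}-h\|^2\le\|h^t-h\|^2-\tfrac2{\sqrt T}\langle h-h^t,N_t\rangle+\tfrac1T.$$
Summing over $t$ gives $\sum_t\langle h^t,N_t\rangle\ge\Phi(N)-\sqrt T$.

The vectors $x^t$ and $s^t$ are nonnegative with sums at most $1$, so $\|x^t-s^t\|^2\le2$. Hence
$$\|\lambda^{t+1}\|^2\le\|\lambda^t\|^2+2\eta\,\lambda^t\cdot(x^t-s^t)+2\eta^2,$$
and summing gives $\sum_t\lambda^t\cdot(x^t-s^t)\ge-\eta T$. By (2), total spending is at least $\gamma\Phi(N)-\sqrt T-\sqrt{kT}$.

A campaign with $\lambda^t_c\ge1$ is not offered, so $\lambda_c^t\le1+\eta$ always. For every time $\tau$, it follows that
$$\sum_{t\le\tau}(x_c^t-s_c^t)\le\lambda_c^{\tau+1}/\eta\le\sqrt{T/k}+1.$$
The refunds therefore total at most $\sqrt{kT}+k$, and $\sqrt T+2\sqrt{kT}+k\le4\sqrt{kT}$.

For part 2, let $k=|\mathcal C|$. Let $\nu_c$ be the number of copies of $c$ handed out so far, minus the number handed out by the incumbent. Use the offers of Lemma 11 with prices $\lambda_a=\nu_{\omega(a)}$. Every round is PIIF by Lemma 4, and the distance bound follows from Lemma 11. If the user takes $c$ and the incumbent gives $c_0$, then $\nu_c\le\nu_{c_0}$ before the update.

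We claim that $\nu(S):=\sum_{c\in S}\nu_c\le|S|(k-|S|)$ for all $S\subseteq\mathcal C$ at all times. Consider a first violation, at a set $S$ of size $s$. Then $c\in S$, $c_0\notin S$, and $\nu(S)=s(k-s)$ just before the update. At that moment, the bound for $S\setminus\{c\}$ gives $\nu_c\ge k-2s+1$. The bound for $S\cup\{c_0\}$ gives $\nu_{c_0}\le k-2s-1$. This contradicts $\nu_c\le\nu_{c_0}$.

Since $\nu(\mathcal C)=0$, the claim for singletons and their complements gives $|\nu_c|\le k-1$. ∎

## 6 Discussion

### 6.1 Further related works

The closest precedent for Theorem 6 is due to Bogomolnaia and Moulin [BM15]. They showed that the probabilistic serial rule assigns at least a $1-1/e$ fraction of the maximum possible number of objects, and that no envy-free rule guarantees more. This is essentially our case of equal prices and all-or-nothing targeting. Theorem 6 gives the answer for every price distribution, with arbitrary metrics and randomized classifiers. Our hard instance builds on the triangular graph of [KVV90] and the nested audiences of [KKRY20].

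Chawla, Ilvento and Jagadeesan [CIJ20] compare fair ad delivery with the unfair optimum, and Definition 5 adapts their condition on bid ratios. Their guarantee across categories is a form of envy-freeness that does not use the metrics, and their model has no budgets. That line of work continues in [CJ22] and, for multiple slots, in [CRS22]. The auction of [CJ22] has ratio $3/4$ at $\ell=1$, against our $1/2$. It protects each ad separately, whereas ours protects the total probability of the user's best ads, down to any rank. The IF lower bounds of Section 4 are included for comparison. They are close in spirit to the lower bounds for Lipschitz soft-max functions in [EMMZ20]. Karni, Rothblum and Yona [KRY22] study PIIF under capacities with stability as the goal, and [EFLM26] study online resource allocation under Lipschitz fairness constraints.

Several of our tools are borrowed. Restricting a self-interested chooser by a threshold is the method of delegated search [KK18]. Random prices with density $1/z$ appear in robust pricing [BS08], and artificial prices for random assignment go back to [HZ79]. The updates in Theorem 14 are online gradient descent [Zin03] and dual pacing [BLM23]. Its counter argument is the analysis of the greedy carpool algorithm [FW83, AAN+98].

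### 6.2 Revisiting the assumptions

Theorem 6 makes two substantive assumptions, and neither can be dropped. The first is that the benchmark shows only acceptable ads. Remove this requirement in the job board market with unit prices, and let user $c$ value ad $c$ at $0$ and every other outcome at $1$. PIIF then forces $\pi(c)_c\le\pi(0)_c$, so the revenue is at most $2$ out of $k$.

The second assumption is that bids are fair. Take $k$ users with $d_c\equiv0$, $q_c\equiv1$ and $v_c(i)=\mathbf 1[i=c]$, and give them domination preferences with a common strict ranking. PIIF forces identical allocations, so the revenue is at most $1$ out of $k$.

Our results also have limits. The revenue formula is exact for $\gamma=1$, and we do not know the best dependence on $\gamma<1$. Budgets in Section 3 hold in expectation, and advertisers' incentives are treated only in Theorem 13. The online guarantee compares users who might arrive in the same round, and it needs users to express their choices. It remains open how much of $\Phi(N)$ can be earned when the platform observes only clicks.
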